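\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Pathwise Flow Duality for Categorical Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow duality identifies the argmax of a continuous convex interpolant with a discrete convex interpolant. Samples, however, are produced by a different process, the flow-matching ODE. We extend the duality to the trajectories of this ODE, with no symmetry, product, or coupling assumption. Almost every trajectory has a straight asymptote, the asymptote is distributed exactly as a training interpolant, and the trajectory settles on its final tokens no later than its asymptote does. We bound the discrepancy between the two token paths and characterize when it vanishes. It vanishes for every mask source. As a consequence, thresholding a flow with a bounded-uniform or negative-exponential source gives exactly the masked discrete flow matching chain. For every source with a density we also compute the jump flux of the decoded trajectory. This shows that, among nondegenerate token-symmetric sources, the argmax reproduces the discrete chain only for mask sources.
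\end{abstract}

\section{Introduction}

A sequence of tokens can be generated by running a Markov chain on sequences \citep{campbell2024,gat2024}, or by integrating an ODE that carries continuous noise to one-hot vectors \citep{lipman2023,lee2026}. Both models are trained on interpolants between a noise sample and a data sample. In neither case is the interpolant the process that is run at generation time.

\citet{sahoo2025} related the marginals of Gaussian and uniform discrete diffusion through the argmax map. \citet{haxholli2026} proved a counterpart for flows: for a product of permutation-invariant sources and a suitably lifted coupling, the argmax of a continuous convex interpolant is a discrete convex interpolant. That theorem determines the law of the tokens decoded from the ODE at any single time. It leaves open how these tokens evolve, and agreement of marginals need not extend to paths, as \citet{chandra2025} observed for diffusions. We therefore ask which discrete process is obtained by decoding the ODE itself.

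Our main result, Theorem~\ref{thm:main}, couples the ODE to the interpolant. After a rescaling, each trajectory approaches a straight line, and this random line has exactly the law of a training interpolant. Once a position of the line decodes to its target, so does the trajectory, permanently. At any given time the two decoded tokens differ with probability at most twice the overlap between the source and data token distributions. The two token paths coincide if and only if the ODE leaves the expected Hamming distance between the endpoints unchanged. Of the hypotheses on the source and coupling in \citet{haxholli2026}, only the absence of atoms in coordinate differences is retained.

The criterion is met by every mask source. It follows that a flow with an i.i.d.\ source that is bounded above is an exact sampler for masked discrete flow matching, at the level of paths. This covers the two non-Gaussian sources tested by \citet{haxholli2026}. The criterion also gives a converse duality: every discrete convex-interpolant process, with any source and coupling and a common strictly increasing coefficient, is the argmax of a deterministic flow-matching ODE.

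We then identify the discrepancy when the duality is not exact. For any source with a density, the jump flux of the decoded ODE is the flux of the interpolant after opposite crossings at the same point have been cancelled. For symmetric sources this yields explicit rates in terms of a leave-one-out posterior, and it shows that the decoded ODE is not the uniform-source discrete chain.

Section~2 fixes notation and reviews the closest earlier work. Section~3 states the results, and the appendices prove them.

\section{Background and Notation}

Sequences lie in $[V]^L$ with $V\ge2$. A vector $y\in\R^{LV}$ has blocks $y^i\in\R^V$ with coordinates $y^i_j$, and $y^{-i}$ omits block $i$. We write $e_b$ for a basis vector of $\R^V$ and $e(x)$ for the one-hot encoding of a sequence. The map $\argmax$ acts on each block, with ties going to the smallest index. The sequence $x^{i\to b}$ is $x$ with its $i$-th token replaced by $b$.

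\subsection{Discrete Flow Matching}

Let $\bar\pi$ be a coupling of a source $p_0$ and a data law $q$, whose marginals at position $i$ are $p_0^i$ and $q^i$. Let $k^1,\dots,k^L$ be continuous distribution functions on $[0,1]$ with $k^i_0=0$. Draw $(X_0,X_1)\sim\bar\pi$ and times $T^i$ with $\P(T^i\le t)=k_t^i$, all independently, and let position $i$ switch from $X_0^i$ to $X_1^i$ at time $T^i$. We call the result the \emph{convex-interpolant process}. Its description by switching times appears in \citet{chen2024}. Its conditional laws are those of \citet{gat2024},
\begin{equation}\label{eq:convex}
p_{t|0,1}(x\mid x_0,x_1)=\prod_{i=1}^L\Bigl[(1-k_t^i)\,\delta_{x_0^i}(x^i)+k_t^i\,\delta_{x_1^i}(x^i)\Bigr],
\end{equation}
and we denote its marginals by $p_t$. Whenever rates are mentioned, the $k^i$ are taken to be absolutely continuous. The \emph{discrete flow matching (DFM) chain} is the Markov jump process with marginals $p_t$ that moves from $x$ to $x^{i\to b}$, for $b\ne x^i$, at rate
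\begin{equation}\label{eq:rate}
u_t^i(b,x)=\frac{\dot k_t^i}{1-k_t^i}\,\P(X_1^i=b\mid X_t=x).
\end{equation}
We set $u^i_t=0$ once $k_t^i=1$.

\subsection{Continuous Flows and Their Samplers}

Let $(Z_0,X_1)$ be any random pair in $\R^{LV}\times[V]^L$ with $X_1\sim q$. Let $\tilde k$ be an absolutely continuous increasing bijection of $[0,1]$. The interpolant and its projection are
\[
Z_t=(1-\tilde k_t)Z_0+\tilde k_t\,e(X_1),\qquad X_t=\argmax Z_t,
\]
and $p_0$ is the law of $X_0$. The flow-matching ODE is
\begin{equation}\label{eq:fm}
\dot z_t=\frac{\dot{\tilde k}_t}{1-\tilde k_t}\bigl(\E[e(X_1)\mid Z_t=z_t]-z_t\bigr).
\end{equation}
We use the clock $c_t=\tilde k_t/(1-\tilde k_t)$ and divide the state by $1-\tilde k_t$, which does not affect the argmax. Subscripts refer to the time $t$ and parentheses to the clock $c$, so that $X_t=X(c_t)$. The interpolant becomes
\[
Y(c)=Z_0+c\,e(X_1),\qquad c\ge0,
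\]
and \eqref{eq:fm} becomes $dy/dc=D(c,y)$. Here the \emph{denoiser} $D$ is a Borel map whose blocks lie in the probability simplex and which satisfies $D(c,Y(c))=\E[e(X_1)\mid Y(c)]$ a.s.\ for almost every $c$. Such a map is obtained by conditioning on $(C,Y(C))$ for an independent exponential variable $C$.

A \emph{sampler} is a continuous process $\hat Y$ that solves the ODE and has the intended marginals:
\begin{equation}\label{eq:sampler}
\hat Y(c)=\hat Y(0)+\int_0^cD(s,\hat Y(s))\,ds,\qquad \hat Y(c)\overset d=Y(c),\qquad\text{for all }c\ge0.
\end{equation}
By Fubini's theorem this notion does not depend on the version of $D$. We write $\hat Z_t=(1-\tilde k_t)\hat Y(c_t)$ and $\hat X_t=\argmax\hat Z_t$ for $t<1$. Our results hold for every sampler, so no regularity of $D$ is needed. Statements about token paths use the following condition.
\begin{itemize}
\item[(N)] For all $i$ and $a\ne b$, the difference $Z^i_{0,a}-Z^i_{0,b}$ has no atoms.
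\end{itemize}
Under (N), at each fixed $c$ the coordinates within each block of $Y(c)$, and hence of $\hat Y(c)$, are a.s.\ distinct.

\subsection{Flow duality}\label{sec:prior}

Theorem~3.4 of \citet{haxholli2026} assumes the following.
\begin{itemize}
\item[(H)] Condition (N) holds, the blocks $Z_0^i$ are independent, each has a permutation-invariant law, and $Z_0$ and $X_1$ are conditionally independent given $X_0$.
\end{itemize}
It concludes that $p_0$ is uniform and that $X_t$ has the conditional laws \eqref{eq:convex}. The argument is that position $i$ switches from $X^i_0$ to $X^i_1$ when $c$ reaches the gap
\[
G^i=\max_jZ^i_{0,j}-Z^i_{0,X_1^i}.
\]
Given $(X_0,X_1)$, the blocks are independent, each being conditioned only on its own argmax. By symmetry, the distribution function $\kappa^i$ of $G^i$ is then the same for all values with $X_0^i\ne X_1^i$. So (H) implies the following weaker condition.
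\begin{itemize}
\item[(C)] The projected interpolant $X$ is a convex-interpolant process, with coefficients $k_t^i=\kappa^i(c_t)$.
\end{itemize}
\citet{chen2026} give a related duality for masked diffusion. It also concerns the interpolant, and its projection uses the clean token.

\subsection{Deterministic samplers and rectification}

The next-reaction method \citep{gibson2000,anderson2007} simulates a Markov chain by running down exponential clocks. \citet{gourevitch2026} build from it a deterministic sampler with the marginals of a given discrete diffusion. These dynamics are designed from the discrete rates and rely on exponential variables, whereas we study the flow-matching ODE of a general source. \citet{kim2026} exhibit a coupling whose interpolants never meet, so that the ODE follows them. In our exact cases the interpolants may meet and the trajectories may bend. Convergence of trajectories to data points under Gaussian noise is studied by \citet{wan2025} and \citet{li2026}. Lemma~\ref{lem:asymptote} identifies the law of the next-order term for one-hot data and any source. Finally, \citet{liu2023} use Jensen's inequality to show that the ODE does not increase convex transport costs. We borrow that argument in Lemma~\ref{lem:changes}.

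\subsection{Notation summary}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$Y,\ X$ & rescaled interpolant and its tokens\\
$\hat Y,\ \hat X$ & sampler and its tokens\\
$Y^*,\ X^*$ & asymptote of the sampler and its tokens (Lemma~\ref{lem:asymptote})\\
$G^i,\ G^{*i}$ & gaps of the interpolant and of the asymptote\\
$N^i$ & number of jumps of $\hat X^i$\\
$F^i_{ab},\ \hat F^i_{ab}$ & jump measures of $X$ and $\hat X$ (Section~\ref{sec:flux})\\
\bottomrule
\end{tabular}
\end{center}

\section{Pathwise Duality}

We first couple the sampler to the interpolant, then describe sources for which their token paths agree, and finally compute the jumps of the sampler. The proofs for these three parts are in Appendices~\ref{app:A}, \ref{app:B} and~\ref{app:C}.

\subsection{The Duality Between Samplers and Convex Interpolants}

We begin by checking that there is always a process to study.

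\begin{lemma}[Existence]\label{lem:exist}
Every law of $(Z_0,X_1)$ admits a sampler.
\end{lemma}

We call the sampler \emph{deterministic} if, for some version of $D$, the ODE has at most one solution from each initial point. In that case it is simply this solution started from the source. An independent standard Gaussian source is an example, since $D$ is then smooth.

The blocks of $D$ lie in the simplex, so every coordinate of a sampler is nondecreasing. Together with the marginal constraint, this gives the key lemma.

\begin{lemma}[Straight asymptotes]\label{lem:asymptote}
For every law of $(Z_0,X_1)$ and every sampler, the limits
\[
\hat X_1=\lim_{c\to\infty}\argmax\hat Y(c),\qquad Z^*=\lim_{c\to\infty}\bigl(\hat Y(c)-c\,e(\hat X_1)\bigr)
\]
exist a.s., and $(Z^*,\hat X_1)$ has the law of $(Z_0,X_1)$. Moreover, a.s., for all $i$ and $c$, with $b=\hat X_1^i$,
\begin{equation}\label{eq:order}
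\hat Y_b^i(c)\ge Z_b^{*i}+c,\qquad \hat Y_j^i(c)\le Z_j^{*i}\quad(j\ne b).
\end{equation}
\end{lemma}

In particular $\hat Z_t\to e(\hat X_1)$ as $t\to1$. We call $Y^*(c)=Z^*+c\,e(\hat X_1)$ the \emph{asymptote}, and we set
\[
X^*(c)=\argmax Y^*(c),\qquad X_1^*=\hat X_1,\qquad G^{*i}=\max_jZ_j^{*i}-Z^{*i}_{\hat X_1^i}.
\]

Next we control how often the decoded token changes. For nonempty $B\subseteq[V]$, let $\alpha_B(y^i)$ be the argmax of $y^i$ restricted to $B$. Call $s$ \emph{regular} for position $i$ if the coordinates of $\hat Y^i(s)$ are distinct. For an interval $I$, let $N_B^i(I)$ be the supremum, over regular $s_0<\dots<s_n$ in $I$, of the number of $l$ with $\alpha_B(\hat Y^i(s_l))\ne\alpha_B(\hat Y^i(s_{l-1}))$.

\begin{lemma}[Token changes]\label{lem:changes}
Under (N), for all $0\le s<s'<\infty$,
\[
\E\,N_B^i([s,s'])\le\P\bigl(\alpha_B(Y^i(s))\ne\alpha_B(Y^i(s'))\bigr).
\]
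\end{lemma}

Hence $N^i=N^i_{[V]}([0,\infty))$ has mean at most $\P(X_0^i\ne X_1^i)$ and is a.s.\ finite. By Fubini's theorem, regular times a.s.\ have full Lebesgue measure. On them, $\hat X^i$ therefore agrees with a unique right-continuous step function, which has $N^i$ jumps. From now on $\hat X$, $X$ and $X^*$ denote these right-continuous versions. This only changes how ties are broken: by continuity, $\hat X^i(c)$ and $\hat X^i(c-)$ always maximize $\hat Y^i(c)$.

\begin{theorem}[Pathwise flow duality]\label{thm:main}
Let $(Z_0,X_1)$ have any law satisfying (N), and let $\hat Y$ be any sampler. The following hold for every position $i$.
\begin{enumerate}
\item[(i)] The process $X^*$ has the same path law as $X$, and it ends at the generated sequence $\hat X_1\sim q$.
\item[(ii)] Almost surely, for all $t$, if $X_t^{*i}=\hat X_1^i$ then $\hat X_{t'}^i=\hat X_1^i$ for all $t'\ge t$.
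\item[(iii)] With $\omega^i=\sum_a\min\{p_0^i(a),q^i(a)\}$,
\[
\sup_t\P\bigl(\hat X_t^i\ne X_t^{*i}\bigr)\le2\,\omega^i.
\]
\item[(iv)] The number of jumps satisfies
\begin{equation}\label{eq:hamming}
\P(\hat X_0^i\ne\hat X_1^i)\le\E N^i\le\P(X_0^i\ne X_1^i).
\end{equation}
The paths $\hat X^i$ and $X^{*i}$ coincide a.s.\ if and only if the two outer terms are equal.
\item[(v)] If (C) holds, in particular under (H), then $X^*$ is a convex-interpolant process. On an enlarged probability space there are times $T^1,\dots,T^L$, independent of each other and of $\hat X_1$, such that
\[
\P(T^i\le t)=k_t^i\qquad\text{and}\qquad\hat X_t^i=\hat X_1^i\ \text{ for all }t\ge T^i.
\]
\end{enumerate}
\end{theorem}

The theorem of \citet{haxholli2026} thus describes the asymptote of the sampler. By (v), the coefficients computed there, including the Gaussian one, are also lower bounds on the probability that the sampler has made its last change at a position by time $t$.

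\begin{remark}[Large vocabularies and sharpness]\label{rem:sharp}
If $p_0^i$ is uniform, then $\omega^i\le|A|/V+1-q^i(A)$ for every $A\subseteq[V]$. So the discrepancy in (iii) tends to zero when the data concentrate on $o(V)$ tokens, whatever the continuous source.

The linear dependence on $\omega^i$ is optimal. Take $L=1$, an independent standard Gaussian source, and $q$ uniform on a set $A$ of $n$ tokens, so that $\omega=n/V$. Here $D_a(c,y)\propto\one\{a\in A\}e^{cy_a}$. A leading coordinate in $A$ has the largest velocity and keeps its lead, so $\P(\hat X_0=\hat X_1)=n/V$. Since $\P(X_0^*=\hat X_1)=1/V$, we get $\P(\hat X_0\ne X_0^*)\ge(1-1/n)\,\omega$.
\end{remark}

\subsection{Sources for which the duality is exact}

Say that $Z_0$ is a \emph{mask source} if $p_0^i$ and $q^i$ have disjoint supports for every $i$. The construction in Remark~3.6 of \citet{haxholli2026} is an example. For a mask source, both outer terms in \eqref{eq:hamming} equal one.

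\begin{corollary}[Mask sources]\label{cor:mask}
For a mask source satisfying (N), with any coupling, $\hat X=X^*$ a.s. If in addition (C) holds and $X_0$ is independent of $X_1$, then $\hat X$ is the DFM chain.
\end{corollary}

A source that is bounded above needs no extra coordinate in the ODE, because its upper bound can serve as the mask.

\begin{corollary}[Sources bounded above]\label{cor:bounded}
Let the coordinates of $Z_0$ be i.i.d.\ copies of a variable $\xi\le m$ with a density, independent of $X_1$. Decode block $i$ as a mask token while all coordinates of $\hat Z_t^i$ are below $(1-\tilde k_t)m$, and by argmax afterwards. The decoded process is the DFM chain from the all-mask sequence to $q$, with coefficient
\[
k_t=\P(\xi\ge m-c_t).
\]
For the two families below, the sampler is deterministic.
\end{corollary}

\paragraph{Bounded uniform source.}
If $\xi$ is uniform on $[m-\epsilon,m]$, then $k_t=\min\{c_t/\epsilon,1\}$. A block that still decodes to the mask already rules out some tokens, so the velocity is in general not a function of the decoded sequence. The decoded process is nevertheless Markov.

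\paragraph{Negative-exponential source.}
If $m-\xi$ is exponential with rate $\beta$, then $k_t=1-e^{-\beta c_t}$. Here $D$ is the denoiser of masked diffusion, and the distances to the threshold act as the clocks of the next-reaction method. For this source the Markov property can therefore also be read off from that method \citep{anderson2007,gourevitch2026}. Corollary~\ref{cor:bounded} shows that memorylessness is not needed.

\medskip
Exactness does not require disjoint supports. The next result reverses the direction of the duality.

\begin{theorem}[Converse duality]\label{thm:converse}
Let $\bar\pi$ be any law on $[V]^L\times[V]^L$, and let $k$ be an absolutely continuous increasing bijection of $[0,1]$. There are a schedule $\tilde k$ and a pair $(Z_0,X_1)$, where $Z_0$ has a density on $\R^{LV}$, such that the sampler is deterministic and $\hat X$ is the convex-interpolant process with coupling $\bar\pi$ and coefficient $k$. In particular $(\hat X_0,\hat X_1)\sim\bar\pi$.
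\end{theorem}

\subsection{Jump rates induced by the duality}\label{sec:flux}

We now record when and where tokens change. For $a\ne b$ and Borel $S\subseteq(0,\infty)\times\R^{LV}$, let
\[
\hat F_{ab}^i(S)=\E\,\#\bigl\{c:\ \hat X^i(c-)=a,\ \hat X^i(c)=b,\ (c,\hat Y(c))\in S\bigr\}.
\]
The same quantity for the interpolant is explicit:
\[
F_{ab}^i(S)=\P\bigl(X_0^i=a,\ X_1^i=b,\ (G^i,Y(G^i))\in S\bigr).
\]

\begin{theorem}[Jump measure of the sampler]\label{thm:flux}
Suppose that $Z_0$ has a density. For every coupling, every sampler, and all $i$ and $a\ne b$,
\[
\hat F_{ab}^i=\bigl(F_{ab}^i-F_{ba}^i\bigr)^+,
\]
where $(\cdot)^+$ is the positive part of a signed measure.
\end{theorem}

Under the hypotheses of \citet{haxholli2026}, the block that jumps can be integrated out.

\begin{corollary}[Symmetric sources]\label{cor:rates}
Assume (H) and that $Z_0$ has a density. Put $\gamma_{ab}=\P(X_0^i=a,X_1^i=b\mid Z_t^{-i})$. Almost surely no two positions of $\hat X$ jump together. For $x^i=a\ne b$ and almost every $t$, the expected number of jumps from $x$ to $x^{i\to b}$ per unit time is
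\begin{align}
\dot k_t^i\;&\E\bigl[(\gamma_{ab}-\gamma_{ba})^+\,\one\{X_t^{-i}=x^{-i}\}\bigr]&&\text{for the sampler,}\label{eq:odeflux}\\
\dot k_t^i\;&\E\bigl[\gamma_{ab}\,\one\{X_t^{-i}=x^{-i}\}\bigr]&&\text{for the DFM chain.}\label{eq:dfmflux}
\end{align}
\end{corollary}

\begin{remark}[Independent endpoints]
If $Z_0$ and $X_1$ are independent, then $\gamma_{ab}=\lambda_t(b)/V$, where $\lambda_t(b)=\P(X_1^i=b\mid Z_t^{-i})$ is the leave-one-out posterior. Summing \eqref{eq:odeflux} gives
\[
\E N^i=\frac1V\int_0^1\dot k_t^i\;\E\sum_{a<b}|\lambda_t(a)-\lambda_t(b)|\,dt,
\]
compared with $1-1/V$ for the DFM chain. If $q$ is a product law, the flux from $a$ to $b$ at position $i$ is $\dot k_t^i\,(q^i(b)-q^i(a))^+/V$, so the token only moves to more likely values. This flux equals $(\dot p_t^i(b)-\dot p_t^i(a))^+/V$, which is the positive-part form that \citet{campbell2024} use for conditional paths.
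\end{remark}

The cancellation in Theorem~\ref{thm:flux} gives a converse to Corollary~\ref{cor:mask}, for a class that contains both the symmetric sources and their mask variants.

\begin{corollary}[Classification]\label{cor:class}
Let $X_1$ take values in $A^L$ for some $A\subseteq[V]$, with no $X_1^i$ a.s.\ constant. Let $Z_0$ be independent of $X_1$, with independent blocks whose densities are invariant under permutations of the coordinates in $A$. Assume (C), with $k_t^i>0$ for all $i$ and $t>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\hat X$ is the DFM chain.
\item[(b)] $\hat X$ has the path law of $X$.
\item[(c)] $p_0^i(A)=0$ for every $i$.
\end{enumerate}
\end{corollary}

Every i.i.d.\ source with a density satisfies these assumptions with $A=[V]$. Indeed (H) holds, and $k_t^i>0$ because with positive probability all coordinates fall in one interval of length $c_t$. So for Gaussian, bounded-uniform and negative-exponential sources, the argmax of the sampler differs from the uniform-source chain for every such data law.

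\section{Conclusion}

Flow duality extends from the training interpolant to the generative ODE. Each trajectory carries a copy of the interpolant as its asymptote and settles on its tokens at least as early. The two token paths agree exactly when the expected Hamming distance between the endpoints is preserved. For sources with a density, the jumps of the trajectory are those of the interpolant with opposite crossings cancelled.

The source therefore determines more than the timing of the discrete flow. An i.i.d.\ source that is bounded above makes the ODE an exact masked sampler, while the argmax of an i.i.d.\ source with a density does not give the uniform chain. Our results concern the exact denoiser in continuous time, and we do not address learning or discretization error. We also leave open whether a source without token symmetry can reproduce the uniform DFM chain: Theorem~\ref{thm:converse} gives the uniform convex-interpolant process, which need not be Markov.

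\appendix

\section{Duality Proofs}\label{app:A}

\subsection{Proof of Lemma \ref{lem:exist}}

We use the superposition principle \citep[Theorem~8.2.1]{ambrosio2008} in the following form. Let $v$ be a bounded Borel vector field on $[0,T]\times\R^d$, and let $(\mu_c)_{c\in[0,T]}$ be a weakly continuous curve of probability measures with $\partial_c\mu_c+\nabla\cdot(v\mu_c)=0$ in the sense of distributions. Then there is a probability measure on absolutely continuous solutions of $\dot y=v(c,y)$ whose marginal at each $c$ is $\mu_c$.

\begin{proof}
The laws $\mu_c$ of $Y(c)$ are weakly continuous in $c$. For $\varphi\in C_c^\infty((0,\infty)\times\R^{LV})$, the tower property gives
\[
0=\E\int_0^\infty\frac{d}{dc}\varphi(c,Y(c))\,dc=\int_0^\infty\!\!\int(\partial_c\varphi+\nabla\varphi\cdot D)\,d\mu_c\,dc.
\]
Apply the principle on each interval $[n,n+1]$, condition each path measure on its initial point, and concatenate the resulting kernels.
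\end{proof}

\subsection{Proof of Lemma \ref{lem:asymptote}}

\begin{proof}
Fix $i$. Since $D^i$ lies in the simplex, each $\hat Y_j^i$ is nondecreasing and
\begin{equation}\label{eq:sum}
\sum_j\hat Y_j^i(c)=\sum_j\hat Y_j^i(0)+c.
\end{equation}
Let $m_2(y^i)$ be the second largest coordinate of $y^i$, counted with multiplicity. Then $m_2(\hat Y^i(c))$ is nondecreasing in $c$. Only one coordinate of the interpolant moves, so $m_2(Y^i(c))\le\max_jZ_{0,j}^i$. For every $r$, equality of marginals gives
\[
\P\Bigl(\sup_cm_2(\hat Y^i(c))>r\Bigr)=\lim_{c\to\infty}\P\bigl(m_2(Y^i(c))>r\bigr)\le\P\Bigl(\max_jZ_{0,j}^i>r\Bigr).
\]
Letting $r\to\infty$ shows that a.s.\ at most one coordinate of $\hat Y^i$ is unbounded. By \eqref{eq:sum}, exactly one is. Call its index $b$; it is the limit of $\argmax\hat Y^i(c)$. The other coordinates increase to finite limits $Z_j^{*i}$. By \eqref{eq:sum} again, $\hat Y_b^i(c)-c$ decreases to a finite limit $Z_b^{*i}$. This proves the existence of the limits and \eqref{eq:order}.

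To identify their law, put $\Psi_c(y)=(y-c\,e(\argmax y),\,\argmax y)$. Almost surely $\Psi_c(\hat Y(c))\to(Z^*,\hat X_1)$, while $\Psi_c(Y(c))=(Z_0,X_1)$ for all large $c$. The variables $\Psi_c(\hat Y(c))$ and $\Psi_c(Y(c))$ have the same law for each $c$, so their limits have the same law.
\end{proof}

\subsection{Proof of Lemma \ref{lem:changes}}

\begin{proof}
Regular times form a relatively open set on which $\alpha_B(\hat Y^i)$ is locally constant. The supremum defining $N_B^i$ may thus be taken over rational times, so it is measurable.

For $\tau>0$, let $\sigma^\tau(y)$ be the softmax of $(y_j^i/\tau)_{j\in B}$. For a Lipschitz path $y(\cdot)$ put
\[
\Lambda_\tau(y)=\frac12\int_s^{s'}\Bigl\|\frac{d}{dc}\sigma^\tau(y(c))\Bigr\|_1dc.
\]
At a point without ties, $\sigma^\tau$ tends to the basis vector indexed by $\alpha_B$ as $\tau\to0$. Distinct basis vectors are at $\ell^1$ distance two, so along any sequence $\tau\to0$,
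\begin{equation}\label{eq:lsc}
N_B^i([s,s'])\le\liminf_{\tau\to0}\Lambda_\tau(\hat Y).
\end{equation}
Equality of marginals and Jensen's inequality give
\[
\E\Lambda_\tau(\hat Y)=\frac12\int_s^{s'}\E\bigl\|\nabla\sigma^\tau(Y(c))\,\E[e(X_1)\mid Y(c)]\bigr\|_1\,dc\le\E\Lambda_\tau(Y).
\]
Along the interpolant a single coordinate of block $i$ increases, so each component of $\sigma^\tau(Y(c))$ is monotone. Hence
\[
\Lambda_\tau(Y)=\tfrac12\bigl\|\sigma^\tau(Y(s'))-\sigma^\tau(Y(s))\bigr\|_1\le1.
\]
By (N), this tends a.s.\ to $\one\{\alpha_B(Y^i(s))\ne\alpha_B(Y^i(s'))\}$. Fatou's lemma and dominated convergence finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:asymptote}, because $X^*$ is the same function of $(Z^*,\hat X_1)$ as $X$ is of $(Z_0,X_1)$. In parts (ii)--(iv) we fix $i$ and drop it from the notation.

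\emph{Part (ii).} Let $b=\hat X_1$. We have $X^*(c)=b$ exactly when $c\ge G^*$. For $c>G^*$ and $j\ne b$, \eqref{eq:order} gives
\[
\hat Y_b(c)\ge Z_b^*+c>Z_j^*\ge\hat Y_j(c).
\]
So $\hat X(c)=b$ for all $c>G^*$, and also at $c=G^*$ by right-continuity.

\emph{Part (iii).} Let $A=\{a:q(a)>p_0(a)\}$ and $B=[V]\setminus A$. Then $B$ is nonempty and $\omega=p_0(A)+q(B)$. Fix $c<\infty$ and split the event $\{\hat X(c)\ne X^*(c)\}$ into three parts.

Let $E_1$ be the part where $X^*(c)\in A$. By (ii), disagreement forces $X^*(c)\ne\hat X_1$, and hence $X^*(c)=X_0^*$. So $\P(E_1)\le p_0(A)$.

Let $E_2$ be the part where $X^*(c)\in B$ and $\hat X(c)\in A$. Since $X^*(c)$ and $\hat X(c)$ have the same law,
\[
\P(E_2)=\P\bigl(X^*(c)\in A,\ \hat X(c)\in B\bigr)\le\P(E_1).
\]

Let $E_3$ be the part where both tokens lie in $B$. There $\alpha_B(\hat Y(c))\ne\alpha_B(Y^*(c))$. Suppose also that $\hat X_1\in A$. Then the coordinates of $\hat Y$ in $B$ converge to those of $Z^*$, which are a.s.\ distinct and equal those of $Y^*(c)$. So $\alpha_B(\hat Y(n))=\alpha_B(Y^*(c))$ for large integers $n$. As $c$ and all integers are a.s.\ regular, $N_B([c,\infty))\ge1$. For the interpolant, $\alpha_B(Y)$ can change only if $X_1\in B$, so Lemma~\ref{lem:changes} gives $\E N_B([c,\infty))\le q(B)$. Therefore
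\[
\P(E_3)\le\P(\hat X_1\in B)+q(B)=2q(B).
\]
The three bounds add up to $2\omega$.

\emph{Part (iv).} The first inequality in \eqref{eq:hamming} is immediate, and the second follows from Lemma~\ref{lem:changes}. If $\hat X=X^*$ a.s., the outer terms agree by (i).

Conversely, suppose they agree. Then $N=\one\{\hat X_0\ne\hat X_1\}$ a.s. Let $\hat G$ be the clock value at the only jump of $\hat X$, with $\hat G=0$ if there is no jump. By assumption $\P(\hat G=0)=\P(G^*=0)$. Lemma~\ref{lem:changes} on $[0,c]$ gives $\P(0<\hat G\le c)\le\P(0<G^*\le c)$. Hence $\P(\hat G\le c)\le\P(G^*\le c)$ for every $c$. But $\hat G\le G^*$ by (ii), so $\hat G=G^*$ a.s.

If $G^*=0$, both paths are constant and equal to $\hat X_1$. If $G^*>0$, put $a=\hat X_0$ and $b=\hat X_1$. These two coordinates are tied at the jump, so \eqref{eq:order} gives
\[
Z_a^*\ge\hat Y_a(G^*)=\hat Y_b(G^*)\ge Z_b^*+G^*=\max_jZ_j^*.
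\]
By (N), $a=X_0^*$. Both paths thus jump once, from $a$ to $b$, at $G^*$.

\emph{Part (v).} The first claim follows from (i). If $G^{*i}>0$, define $T^i$ by $c_{T^i}=G^{*i}$. Otherwise draw $T^i$ independently with distribution function $k^i$. By (i) and (C), conditionally on $(X_0^*,\hat X_1)$ the $T^i$ are independent with distribution functions $k^i$. This conditional law does not depend on $(X_0^*,\hat X_1)$, so the times are independent of that pair. Finally $c_{T^i}\ge G^{*i}$, so (ii) applies.
\end{proof}

\section{Exact Duality Proofs}\label{app:B}

We use the following uniqueness criterion twice.

\begin{lemma}\label{lem:unique}
Suppose $D(c,y)=\Delta(c,\theta(c,y))$, where $\theta$ takes finitely many values and $c\mapsto\theta(c,y(c))$ is right-continuous along every solution. Then there is at most one solution from each initial point.
\end{lemma}

\begin{proof}
Suppose two solutions agree on a maximal interval $[0,s]$ with $s<\infty$. Along both, $\theta$ keeps its common value at $s$ on some interval $[s,s+\eta)$. They have the same derivative there, which contradicts maximality.
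\end{proof}

\subsection{Proof of Corollary \ref{cor:mask}}

\begin{proof}
Since $\hat X_0^i\sim p_0^i$ and $\hat X_1^i\sim q^i$, both outer terms in \eqref{eq:hamming} equal one. Hence $\hat X=X^*$, which has the law of $X$.

Under the additional assumptions, the variables $X_0,X_1,T^1,\dots,T^L$ defining $X$ are independent. The supports are disjoint, so the set $U=\{i:T^i\le s\}$ can be read from $X_s$. Condition on the path up to time $s$. Then $X_1$ has law $q$ conditioned to agree with $X_s$ on $U$. The times $T^i$ for $i\notin U$ are independent of each other and of $X_1$, with distribution functions $(k_t^i-k_s^i)/(1-k_s^i)$ for $t\ge s$. The future of the path is a function of these variables and $X_s$, and their conditional law depends only on $X_s$. So $X$ is Markov. A position $i\notin U$ jumps to $b$ at rate $\dot k_s^i(1-k_s^i)^{-1}\P(X_1^i=b\mid X_s)$, and positions in $U$ do not jump. Both cases agree with \eqref{eq:rate}.
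\end{proof}

\subsection{Proof of Corollary \ref{cor:bounded}}

\begin{proof}
Append to every block of $Z_0$ and of $\hat Y$ a coordinate that is constantly equal to $m$, and label it as the mask. The denoiser of the enlarged problem is $D$ padded with zeros, so the enlarged process is a sampler. Its argmax is the decoding rule in the statement. The enlarged source satisfies (N), and its argmax is the all-mask sequence. The gaps $m-Z^i_{0,X_1^i}$ are i.i.d.\ and independent of $X_1$, so (C) holds with $\kappa(c)=\P(\xi\ge m-c)$. Corollary~\ref{cor:mask} now applies.

It remains to prove determinism. We treat both families together by setting $\epsilon=\infty$ in the negative-exponential case. Almost surely, every coordinate of $y=Y(c)$ satisfies $y_j^i>m-\epsilon$ and $y_j^i-c<m$. For such $y$, the source density at $y-c\,e(x)$ is a positive factor not depending on $x$, multiplied by
\[
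\prod_i\one\bigl\{y^i_{x^i}-c>m-\epsilon\ \text{ and }\ y_j^i<m\text{ for all }j\ne x^i\bigr\}.
\]
In the exponential case this holds because $\sum_j(y^i-c\,e_b)_j$ does not depend on $b$. By Bayes' rule, $D$ has a version that depends only on the indicators $\one\{y_j^i-c>m-\epsilon\}$ and $\one\{y_j^i<m\}$. Where all posterior weights vanish, we let it be a fixed one-hot vector. Along any solution, $y_j^i-c$ is continuous and nonincreasing, and $y_j^i$ is continuous and nondecreasing. All the indicators are therefore right-continuous, and Lemma~\ref{lem:unique} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
The idea is to store the source token in the coordinate sum, which evolves deterministically by \eqref{eq:sum}. Choose $\tilde k$ so that $c_t=-\log(1-k_t)$. Draw $(X_0,X_1)\sim\bar\pi$. Given this pair, draw the blocks independently, where for $X_0^i=a$ the block $Z_0^i$ has density proportional to
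\[
\one\{z_a>z_j\text{ for all }j\ne a\}\;\one\Bigl\{a\le\sum_jz_j<a+1\Bigr\}\;\exp\Bigl(-\sum_j(z_a-z_j)\Bigr).
\]
The differences $z_a-z_j$ for $j\ne a$ and the sum $\sum_jz_j$ form a linear coordinate system. In it, the differences are i.i.d.\ standard exponential variables. Thus $\argmax Z_0=X_0$, and (C) holds with coupling $\bar\pi$ and coefficient $1-e^{-c_t}=k_t$.

Under the source law, $\argmax z^i=\lfloor\sum_jz_j^i\rfloor$ a.s. Both $\hat Y(0)$ and $Z^*$ have this law, and their block sums agree by \eqref{eq:sum}. Hence $\hat X_0=X_0^*$, so $(\hat X_0,\hat X_1)\sim\bar\pi$. Theorem~\ref{thm:main}(iv) gives $\hat X=X^*$, which is the required process.

For determinism, put $a_i=\lfloor\sum_jy_j^i-c\rfloor$. This integer is constant along every solution, and it equals $X_0^i$ when $y=Y(c)$. Where some $a_i\notin[V]$, let $D$ be constant. Elsewhere put $d_j^i=y_{a_i}^i-y_j^i$ for $j\ne a_i$. At $y=Y(c)$ we a.s.\ have $d_j^i>-c$. By Bayes' rule, the posterior probability of $x$ is then proportional to $\bar\pi((a_1,\dots,a_L),x)\prod_iw^i(x^i)$, where
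\[
w^i(a_i)=e^{Vc}\,\one\{d_j^i>c\text{ for all }j\ne a_i\},\qquad
w^i(b)=\one\{d_j^i>0\text{ for all }j\ne a_i,b\}\quad(b\ne a_i).
\]
If all posterior weights vanish, let each $D^i$ be the first basis vector other than $e_{a_i}$. This version of $D$ depends only on $c$, the $a_i$, and the indicators $\one\{d_j^i>c\}$ and $\one\{d_j^i>0\}$.

Along any solution $d_j^i-c$ is continuous and nonincreasing, so the first indicator is right-continuous. If $d_j^i>0$ at some time, this persists for a while by continuity. If $d_j^i\le0$ at some time, then $d_j^i\le c$ from that time on. Hence $D_{a_i}^i=0$ from that time on, and $d_j^i$ cannot increase. So the second indicator is also right-continuous, and Lemma~\ref{lem:unique} applies.
\end{proof}

\section{Jump Rate Derivations}\label{app:C}

Throughout this appendix we fix $i$ and omit it from $F_{ab}^i$ and $\hat F_{ab}^i$. We write $\|\cdot\|$ for the total variation norm of a measure. Note that (N) holds whenever $Z_0$ has a density.

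\subsection{Proof of Theorem \ref{thm:flux}}

\begin{proof}
\emph{Step 1: densities.} Let $f_x$ be a Borel density of $\P(Z_0\in\cdot\,,X_1=x)$, and set
\[
\rho_b(c,y)=\sum_{x:\,x^i=b}f_x(y-c\,e(x)).
\]
Then $\rho=\sum_b\rho_b$ is the density of $Y(c)$, and $\rho D_b^i=\rho_b$ almost everywhere. For $a\ne b$ define
\[
H=\{w:w_a^i=w_b^i\},\qquad O=\{y:\min(y_a^i,y_b^i)>y_j^i\text{ for all }j\ne a,b\},\qquad W=H\cap O.
\]
Let $dw$ be Lebesgue measure on $H$ in the coordinates other than $w_b^i$. If $x^i\in\{a,b\}$, then
\begin{equation}\label{eq:bij}
(c,w)\mapsto w-c\,e(x)
\end{equation}
is a linear bijection from $\R\times H$ to $\R^{LV}$ that carries $dc\,dw$ to Lebesgue measure. In particular $\rho_a$ and $\rho_b$ are integrable on $(0,\infty)\times H$. For $x^i=b$, the inverse of \eqref{eq:bij} has $c=z_a^i-z_b^i$. It maps the set where $a$ is the unique maximizer of $z^i$ onto $(0,\infty)\times W$. The case $x^i=a$ is symmetric. Hence $F_{ab}$ and $F_{ba}$ are carried by $(0,\infty)\times W$, and there
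\begin{equation}\label{eq:dens}
dF_{ab}=\rho_b\,dc\,dw,\qquad dF_{ba}=\rho_a\,dc\,dw.
\end{equation}

\emph{Step 2: lower bound.} Let $\varphi\in C_c^\infty((0,\infty)\times O)$. The function $c\mapsto\varphi(c,\hat Y(c))\,\one\{\hat X^i(c)=b\}$ is piecewise Lipschitz and has compact support in $(0,\infty)$. Its jumps and the integral of its derivative therefore sum to zero. At a jump of $\hat X^i$ both tokens maximize the block, so a jump inside $O$ is between $a$ and $b$. Taking expectations,
\[
\int\varphi\,d(\hat F_{ab}-\hat F_{ba})=-\int_0^\infty\E\Bigl[\one\{\argmax\hat Y^i(c)=b\}\,(\partial_c\varphi+\nabla\varphi\cdot D)(c,\hat Y(c))\Bigr]dc.
\]
The same identity holds for the interpolant, with $F$, $Y$ and $e(X_1)$ in place of $\hat F$, $\hat Y$ and $D$. The two right-hand sides agree by the tower property and equality of marginals. So $\hat F_{ab}-\hat F_{ba}=F_{ab}-F_{ba}$ on the open set $(0,\infty)\times O$, which carries $F_{ab}$ and $F_{ba}$. Since $\hat F_{ab}$ and $\hat F_{ba}$ are nonnegative,
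\begin{equation}\label{eq:lower}
\hat F_{ab}\ge(F_{ab}-F_{ba})^+.
\end{equation}

\emph{Step 3: upper bound on the total mass.} Let $\sigma^\tau$ be the softmax in the proof of Lemma~\ref{lem:changes}, with $B=[V]$. Along the sampler,
\[
\frac{d}{dc}\sigma_a^\tau=\frac1\tau\sum_b\sigma_a^\tau\sigma_b^\tau\,(D_a^i-D_b^i).
\]
Inequality \eqref{eq:lsc} also holds on $[0,\infty)$. With Fatou's lemma and equality of marginals, it gives
\[
\E N^i\le\liminf_{\tau\to0}\sum_{a<b}I_{ab}^\tau,\qquad
I_{ab}^\tau=\frac1\tau\int_0^\infty\!\!\int\sigma_a^\tau\sigma_b^\tau\,|\rho_a-\rho_b|\,dy\,dc.
\]
Fix $a<b$, let $v$ be the unit vector of the coordinate $y_b^i$, and substitute $y=w+\tau rv$ with $w\in H$ and $r\in\R$:
\[
I_{ab}^\tau=\int_\R\int_0^\infty\!\!\int_H(\sigma_a^\tau\sigma_b^\tau)(w+\tau rv)\;|\rho_a-\rho_b|(c,w+\tau rv)\,dw\,dc\,dr.
\]
The first factor is at most $\ell(r)=e^r/(1+e^r)^2$, which has integral one. For almost every $w$ it converges to $\ell(r)\one_W(w)$ as $\tau\to0$. For the second factor, \eqref{eq:bij} gives
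\[
\sum_{j\in\{a,b\}}\int_0^\infty\!\!\int_H|\rho_j(c,w+hv)-\rho_j(c,w)|\,dw\,dc\le\eta(h):=\sum_x\|f_x(\cdot+hv)-f_x\|_{L^1}.
\]
Here $\eta\le2$, and $\eta(h)\to0$ as $h\to0$ by continuity of translations in $L^1$. Replacing the second factor by $|\rho_a-\rho_b|(c,w)$ thus changes $I_{ab}^\tau$ by at most $\int\ell(r)\eta(\tau r)\,dr$, which tends to zero. Dominated convergence and \eqref{eq:dens} now give $I_{ab}^\tau\to\|F_{ab}-F_{ba}\|$. Therefore
\[
\sum_{a\ne b}\|\hat F_{ab}\|=\E N^i\le\sum_{a<b}\|F_{ab}-F_{ba}\|=\sum_{a\ne b}\|(F_{ab}-F_{ba})^+\|.
\]
This forces equality in \eqref{eq:lower} for every pair.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rates}}

\begin{proof}
By Theorem~\ref{thm:flux} and \eqref{eq:dens}, $\hat F_{ab}$ gives no mass to points with a tie in another block. So no other position jumps together with position $i$, and at such a jump the other tokens are $\argmax w^{-i}$.

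Let $f^i$ be a symmetric version of the density of $Z_0^i$. Let $r_{ab}(c,\cdot)$ be the density of $\P(Y^{-i}(c)\in\cdot\,,X_0^i=a,X_1^i=b)$, which is just a probability when $L=1$. Given $X_0^i=a$, the block $Z_0^i$ is independent of $(Z_0^{-i},X_1)$. For $c>0$ and $w\in W$, the vector $w^i-c\,e_b$ has argmax $a$. Hence, almost everywhere on $(0,\infty)\times W$,
\[
\rho_b(c,w)=g(c,w^i)\,r_{ab}(c,w^{-i}),\qquad g(c,w^i)=\frac{f^i(w^i-c\,e_b)}{p_0^i(a)}.
\]
Since $w_a^i=w_b^i$, the vectors $w^i-c\,e_b$ and $w^i-c\,e_a$ differ by the transposition of $a$ and $b$. So $g$ is unchanged when $a$ and $b$ are exchanged, and \eqref{eq:dens} becomes
\begin{equation}\label{eq:factor}
dF_{ab}=g\,r_{ab}\,dc\,dw,\qquad dF_{ba}=g\,r_{ba}\,dc\,dw.
\end{equation}
Integrating $g(c,w^i)$ over the values of $w^i$ allowed in $W$ gives the density at $c$ of $Z_{0,a}^i-Z_{0,b}^i$ given $X_0^i=a$, which is $(\kappa^i)'(c)$. By Theorem~\ref{thm:flux}, the image of $\hat F_{ab}$ under $(c,w)\mapsto(c,w^{-i})$ has density
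\[
(\kappa^i)'(c)\,\bigl(r_{ab}-r_{ba}\bigr)^+(c,w^{-i}).
\]
At $c=c_t$, the function $r_{ab}$ is $\gamma_{ab}$ times the density of $Y^{-i}(c)$. Integrating over $\{\argmax w^{-i}=x^{-i}\}$ and changing from $c$ to $t$ gives \eqref{eq:odeflux}.

For the DFM chain, the expected number of jumps per unit time is
\[
p_t(x)\,u_t^i(b,x)=\frac{\dot k_t^i}{1-k_t^i}\,\P\bigl(X_0^i=a,\ X_1^i=b,\ T^i>t,\ X_t^{-i}=x^{-i}\bigr).
\]
The event $\{T^i>t\}$ has probability $1-k_t^i$ and is independent of the other conditions. This gives \eqref{eq:dfmflux}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:class}}

\begin{proof}
Corollary~\ref{cor:mask} shows that (c) implies (a) and (b).

Each of (a) and (b) implies $\E N^i=\P(X_0^i\ne X_1^i)$ for every $i$. This is clear for (b). For (a) it is the identity between expected jumps and Hamming cost \citep{haxholli2024}, which follows here by integrating
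\[
\sum_x\sum_{b\ne x^i}p_t(x)\,u_t^i(b,x)=\frac{\dot k_t^i}{1-k_t^i}\,\P(X_t^i\ne X_1^i)=\dot k_t^i\,\P(X_0^i\ne X_1^i).
\]
On the other hand, Theorem~\ref{thm:flux} gives
\[
\E N^i=\P(X_0^i\ne X_1^i)-2\sum_{a<b}\|F_{ab}\wedge F_{ba}\|,
\]
where $\wedge$ is the minimum of two measures. It therefore suffices to show that some term of this sum is positive when $p_0^i(A)>0$.

Choose $x,x'$ in the support of $q$ with $b:=x^i$ different from $a:=x'^i$. Both tokens lie in $A$, so $p_0^i(a)=p_0^i(b)=p_0^i(A)/|A|>0$. The only symmetry used in deriving \eqref{eq:factor} was the transposition of $a$ and $b$, so that formula applies here. It gives
\[
\|F_{ab}\wedge F_{ba}\|=\int_0^\infty(\kappa^i)'(c)\int\min\{r_{ab},r_{ba}\}(c,w^{-i})\,dw^{-i}\,dc.
\]
Let $f^{-i}$ be the density of $Z_0^{-i}$. By independence,
\[
r_{ab}(c,\cdot)\ge p_0^i(a)\,q(x)\,f^{-i}\bigl(\cdot-c\,e(x)^{-i}\bigr),\qquad
r_{ba}(c,\cdot)\ge p_0^i(a)\,q(x')\,f^{-i}\bigl(\cdot-c\,e(x')^{-i}\bigr).
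\]
Both translates converge to $f^{-i}$ in $L^1$ as $c\to0$. So for some $\delta>0$ the inner integral is at least $\frac12p_0^i(a)\min\{q(x),q(x')\}$ for all $c\le\delta$. Since $\kappa^i(\delta)>0$, we conclude that $\|F_{ab}\wedge F_{ba}\|>0$.
\end{proof}

\end{document}
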